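# Sharp Bounds for Staggered Designs in Multiple Group Random Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prus (2020) optimized parallel treatment and control groups for the prediction of random treatment effects of $N$ individuals observed $K$ times. We study how far these designs can be improved when treatments may start at different times, are never withdrawn, and unknown period effects are present. For one treatment and unit error variance we prove a closed-form lower bound for the *E*-criterion. For fixed $N$ and fixed variance parameters the optimal value is asymptotic to $C_N/K$ as $K\to\infty$, where $C_N$ decreases from $16$ to $13.106\ldots$, while the value for parallel groups stays bounded away from zero. For one treatment we also bound the variance of the estimated mean effect and the *A*- and *D*-criteria for prediction. These bounds are asymptotically sharp when $K$ grows sufficiently fast. For any number of treatments we determine an *E*-optimal approximate design and show that parallel groups are not *E*-optimal if $K\ge2$.

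## 1 Introduction

In cluster randomized trials the effect of a treatment may vary between the observational units (individuals). Random coefficient regression (RCR) models describe this variation. Designs for predicting individual parameters in RCR models were studied by Gladitz and Pilz (1982) for known population parameters and by Prus and Schwabe (2016) for unknown ones.

Prus (2020) considered several treatment groups and a control group and derived optimal group sizes for *estimation* and *prediction*. Two treatment groups were investigated in Prus (2018). In both papers an individual stays under one condition throughout the trial. Prus, Benda and Schwabe (2020) allowed both conditions within each unit, in a model without period effects.

Parallel groups have two practical advantages: no treatment has to be withdrawn, and a common time trend causes no bias. Staggered (stepped wedge) designs, analyzed with period effects, keep both advantages (Hussey and Hughes, 2007). They are therefore a natural class in which to measure the possible improvement.

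Optimal staggered designs for *estimation* of a *constant* treatment effect were found by Lawrie et al. (2015), Girling and Hemming (2016), Zhan et al. (2018) and Xiong et al. (2024). For exchangeable correlations and no carryover, treatment is introduced at a constant rate between the first and the last step. Watson et al. (2023) review these results and the available algorithms. Stepped wedge models with *random* treatment effects are discussed by Hemming et al. (2018). We are not aware of analytical optimal designs for such models, either for estimation or for prediction.

In this paper we provide such designs for uncorrelated random intercepts and treatment effects. For one treatment and any number of individuals, we solve the *E*-optimality problem exactly over real-valued starting times. The solution follows a hyperbolic tangent curve. It gives a lower bound for every $K$, which is attained asymptotically as $K\to\infty$. For any fixed $K$ and any number of treatments, we solve the problem in the class of approximate designs.

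Section 2 introduces the model and Section 3 derives the mean squared error matrix. Section 4 contains the bounds, the optimal designs and numerical examples. Section 5 discusses the results and their limitations.

## 2 Model Specification

There are $t=J-1\ge1$ treatments and a control. Each of $N\ge2$ individuals is observed in periods $k=1,\dots,K$. Individual $i$ receives treatment $j_i$ in the last $s_i\in\{0,\dots,K\}$ periods and is untreated before:

$$
Y_{ik}=\tau_k+\mu_i+\alpha_{j_i i}\,1\{k>K-s_i\}+\varepsilon_{ik}. \tag{1}
$$

The period effects $\tau_k$ are fixed and unknown, and they absorb the mean intercept. As in Prus (2020), the effects $\alpha_{ji}$ are defined for all individuals and all treatments. They have unknown means $\alpha_j$ and variance $v\sigma^2$. The intercepts $\mu_i$ and the errors $\varepsilon_{ik}$ have mean zero and variances $u\sigma^2$ and $\sigma^2$. All these variables are uncorrelated, and $u,v>0$ are given. We put $\sigma^2=1$.

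An exact design $\xi$ is a choice of the treatments $j_i$ and the *durations* $s_i$. It is *parallel* if the set of durations used is $\{0,K\}$. We write $s_{ji}=s_i$ for $j=j_i$ and $s_{ji}=0$ otherwise.

We will use the constants

$$
\rho=\frac{u}{Ku+1},\qquad c=\frac1{2\rho},\qquad H=\frac1v+\frac1{4\rho},\qquad \Delta=4\rho H=1+\frac{4\rho}{v}
$$

and the functions

$$
g(s,s')=\frac1v+\min(s,s')-\rho ss'=H-\frac{|s-s'|}{2}-\rho(s-c)(s'-c),\qquad d_s=g(s,s). \tag{2}
$$

On $\mathbb R^K\times\mathbb R^t$ we define the inner product

$$
\langle(\mathbf x,\mathbf a),(\mathbf x',\mathbf a')\rangle=\mathbf x^\top(\mathbb I_K-\rho\,\mathbf 1_K\mathbf 1_K^\top)\,\mathbf x'+\frac1v\,\mathbf a^\top\mathbf a' \tag{3}
$$

with norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$.

Let $\mathbf x_s\in\mathbb R^K$ be the indicator of the last $s$ periods, let $\mathbf e_j\in\mathbb R^t$ be the $j$-th unit vector, and put $\mathbf f_{js}=(\mathbf x_s,\mathbf e_j)$. Then $\langle\mathbf f_{js},\mathbf f_{js'}\rangle=g(s,s')$.

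## 3 Estimation and Prediction

Let $\hat\Psi_0$ be the best linear unbiased estimator of $\Psi_0=(\alpha_1,\dots,\alpha_t)^\top$. Let $\hat\Psi$ be the best linear unbiased predictor of the vector $\Psi$ of all $\alpha_{ji}$, ordered by individuals. We denote by $\mathbf G$ the Gram matrix of the $Nt$ vectors $\mathbf f_{j,s_{ji}}$ and put

$$
\mathbf L=\operatorname{diag}(d_{s_{ji}})-\frac1N\mathbf G,\qquad \mathbf B=\mathbf 1_N\otimes\mathbb I_t .
$$

For fixed $i$ the $t$ vectors $\mathbf f_{j,s_{ji}}$ are orthogonal. Hence, for $\mathbf a=(a_{ji})$,

$$
\mathbf a^\top\mathbf L\mathbf a=\sum_{i=1}^N\|\mathbf z_i-\bar{\mathbf z}\|^2,\qquad \mathbf z_i=\sum_{j=1}^t a_{ji}\mathbf f_{j,s_{ji}} . \tag{4}
$$

**Theorem 1.** *The vector $\Psi_0$ is estimable if and only if $\mathbf L$ is non-singular. In this case*

$$
\operatorname{Cov}(\hat\Psi-\Psi)=\mathbf L^{-1},\qquad N\operatorname{Cov}(\hat\Psi_0)=v\,\mathbb I_t+\frac1N\mathbf B^\top\mathbf L^{-1}\mathbf B .
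$$

*For parallel designs both matrices are the same as in the model without period effects.*

The proof is given in Appendix A.1.

Note that, by (3) and (4), $\mathbf L$ decreases in the Loewner order when $u$ or $v$ increases. For one treatment,

$$
\mathbf L=\operatorname{diag}(d_{s_1},\dots,d_{s_N})-\frac1N\big(g(s_i,s_{i'})\big)_{i,i'=1}^N . \tag{5}
$$

## 4 Optimal Design

The *A*-, *D*- and *E*-criteria for prediction are

$$
\mathrm A_\Psi=\operatorname{tr}\mathbf L^{-1},\qquad \mathrm D_\Psi=\ln\det\mathbf L^{-1},\qquad \mathrm E_\Psi=\lambda_{\max}(\mathbf L^{-1}).
$$

For estimation we use the standardized criterion $\mathrm E_{\Psi_0}=N\lambda_{\max}(\operatorname{Cov}(\hat\Psi_0))$. All criteria are infinite if $\mathbf L$ is singular.

For $J=2$, the optimal weights of Prus (2020) give the following minima over approximate parallel designs:

$$
\mathrm E_\Psi^{\rm par}=v+4u+\frac4K,\qquad
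\mathrm E_{\Psi_0}^{\rm par}=\Big(\sqrt{u+v+1/K}+\sqrt{u+1/K}\Big)^2 . \tag{6}
$$

To treat estimation and prediction together we consider, for $\ell,\eta\ge0$, the condition

$$
\mathbf L-\ell\,\mathbb I-\frac{\eta}{N}\mathbf B\mathbf B^\top\succeq0 . \tag{7}
$$

Let $\lambda>0$. By Theorem 1, $\mathrm E_\Psi\le1/\lambda$ is equivalent to (7) with $(\ell,\eta)=(\lambda,0)$. Likewise, $\mathrm E_{\Psi_0}\le v+1/\lambda$ is equivalent to (7) with $(\ell,\eta)=(0,\lambda)$.

### 4.1 *E*-criterion: exact designs for one treatment

In this subsection $J=2$. Formulas (2) and (5) define $\mathbf L$ for all real durations and all $\rho>0$, and also for $1/v=0$. The next lemma holds in this generality.

**Lemma 1.** *Let $y>0$ and $b=c/(N\tanh(y/N))$. Suppose that*

$$
\ell=H-\rho b^2\qquad\text{and}\qquad\eta=\frac b2\coth y-H
$$

*are non-negative. Then $\ell+\eta>0$, and real numbers $s_1\le\dots\le s_N$ satisfy (7) if and only if*

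$$
s_i=c+b\tanh\Big(\frac{2i-1-N}{N}\,y\Big),\qquad i=1,\dots,N. \tag{8}
$$

*In this case the null space of the matrix in (7) is spanned by a vector with positive entries, and $|s_i-c|\le c\,(N-1)/N$ for all $i$.*

The proof transforms the durations into points on a circle. It then uses a convexity argument that goes back to Fejes Tóth (1956) and was applied by Exner (2019) to point interactions on a loop.

*Proof.* Put $q=2\rho b=N^{-1}\coth(y/N)$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $q<\coth y$. Hence $\ell+\eta=\frac b2(\coth y-q)>0$.

The diagonal of (7) requires $(1-1/N)\,d_{s_i}\ge\ell+\eta/N>0$. This implies $d_{s_i}>\ell$, that is, $|s_i-c|<b$. We may therefore write

$$
s_i=c+b\tanh z_i,\qquad r_i=\sqrt{d_{s_i}-\ell}=\frac{\sqrt\rho\,b}{\cosh z_i}.
$$

The matrix in (7) equals $\operatorname{diag}(r_i)\,(\mathbb I-\Gamma/N)\operatorname{diag}(r_i)$, where $\Gamma_{ii'}=(g(s_i,s_{i'})+\eta)/(r_ir_{i'})$. So (7) means $\lambda_{\max}(\Gamma)\le N$. From (2) we obtain

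$$
\begin{aligned}
q\,\Gamma_{ii'}&=\coth y\,\cosh z_i\cosh z_{i'}-\sinh|z_i-z_{i'}|-q\sinh z_i\sinh z_{i'}\\
&=\frac{\cosh(y-|z_i-z_{i'}|)}{\sinh y}+(\coth y-q)\sinh z_i\sinh z_{i'} .
\end{aligned}\tag{9}
$$

Extend the sequence by $z_{i+N}=z_i+2y$. Then $\sum_{i=1}^N(z_{i+m}-z_i)=2ym$ for $0\le m<N$. Since $\cosh$ is even and convex on the whole real line,

$$
\begin{aligned}
\sum_{i,i'=1}^N\cosh(y-|z_i-z_{i'}|)&=\sum_{m=0}^{N-1}\sum_{i=1}^N\cosh\big(y-(z_{i+m}-z_i)\big)\\
&\ge N\sum_{m=0}^{N-1}\cosh\Big(y-\frac{2ym}N\Big)=N\sinh y\,\coth\frac yN .
\end{aligned}\tag{10}
$$

The last sum telescopes after multiplication by $2\sinh(y/N)$. Combining (9) and (10) gives

$$
\mathbf 1^\top\Gamma\mathbf 1\ge N^2+\frac{\coth y-q}{q}\Big(\sum_{i=1}^N\sinh z_i\Big)^2 .
$$

If $\lambda_{\max}(\Gamma)\le N$, then $\sum_i\sinh z_i=0$ and equality holds in (10). Equality for $m=1$ forces $z_{i+1}-z_i=2y/N$. The vanishing sum then forces these points to be centered at zero, which is (8).

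Conversely, let the $s_i$ be given by (8). Then (9) and the summation in (10) give $\Gamma\mathbf 1=N\mathbf 1$. By concavity of $\tanh$,

$$
|s_i-c|\le b\,(N-1)\tanh(y/N)=c\,(N-1)/N .
$$

Thus all $s_i$ lie in $(0,1/\rho)$, where $g$ is positive, and $\Gamma$ has positive entries. By the Perron–Frobenius theorem $N$ is its largest eigenvalue and is simple. So (7) holds, with null space spanned by $(1/r_1,\dots,1/r_N)^\top$. ∎

**Theorem 2.** *Let $J=2$ and let $y>0$ be the unique solution of*

$$
\Delta\,N\tanh(y/N)\tanh y=1 .
$$

*Every design satisfies*

$$
\mathrm E_\Psi(\xi)\ \ge\ \frac1{\ell_N},\qquad \ell_N=H\,(1-\Delta\tanh^2y)>0 . \tag{11}
$$

*Equality holds if and only if the ordered durations are given by (8) with $b=2H\tanh y$. If these numbers do not exceed $K$, rounding them to the nearest integers gives a design with $1/\mathrm E_\Psi\ge\ell_N-1$. They do not exceed $K$ if $Ku\ge2N-1$, or if $\min(Ku,Kv)\ge50$.*

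*Proof.* The left side of the equation for $y$ increases from $0$ to $\Delta N>1$, so the solution exists and is unique. For this $y$, Lemma 1 applies with $b=2H\tanh y$, $\eta=0$ and $\ell=\ell_N$. Thus $\lambda_{\min}(\mathbf L)\ge\ell_N$ only at (8), where equality holds.

For $0\le s\le s'\le1/\rho$ the partial derivatives of $g$ are $1-\rho s'$ and $-\rho s$. Their absolute values add up to at most $1$. Rounding therefore changes each value of $g$ by at most $1/2$. It changes each of the two terms in (5) by at most $1/2$ in spectral norm, and hence $\mathbf L$ by at most $1$.

Finally, $c=(K+1/u)/2$. The bound $s_N\le c\,(2-1/N)$ gives the first sufficient condition. For the second, $2\tanh(y/2)\tanh y\le1$ implies $\tanh y\le\sqrt3/2$. Hence $s_N\le c\,(1+\Delta\sqrt3/2)$, which is less than $K$ because $c\le0.51K$ and $\Delta\le1.08$. ∎

**Theorem 3.** *Let $J=2$ and $y=N\operatorname{artanh}\big(1/(N\sqrt\Delta)\big)$. Every design satisfies*

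$$
\mathrm E_{\Psi_0}(\xi)=N\operatorname{var}(\hat\alpha_1)\ \ge\ v+\frac{4\rho}{\sqrt\Delta\,\coth y-\Delta}. \tag{12}
$$

*Equality holds if and only if the ordered durations are given by (8) with $b=c\sqrt\Delta$.*

*Proof.* Here $\coth y>N^{-1}\coth(y/N)=\sqrt\Delta$. Lemma 1 applies with $b=c\sqrt\Delta$, $\ell=0$ and $\eta=(\sqrt\Delta\coth y-\Delta)/(4\rho)>0$. Hence $\mathrm E_{\Psi_0}\le v+1/\eta$ only at (8). There the null vector is not orthogonal to $\mathbf 1$. Consequently $\mathbf L$ is positive definite, and (7) fails for every larger $\eta$. ∎

Note that for $v\to0$ the durations in Theorem 3 become equally spaced, in agreement with the known results for a constant treatment effect.

The next theorem shows that both bounds are asymptotically sharp. It also shows that the optimal constant can be reached without knowing $u$ and $v$ at the design stage. Let $y_N>0$ solve $N\tanh(y_N/N)\tanh y_N=1$ and put $C_N=4\cosh^2y_N$.

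**Theorem 4.** *Let $J=2$, and let $\xi^0$ be the design whose durations are the nearest integers to*

$$
\frac K2\Big(1+\tanh y_N\,\tanh\Big(\frac{2i-1-N}{N}\,y_N\Big)\Big),\qquad i=1,\dots,N. \tag{13}
$$

*For $K>C_N$,*

$$
\frac{C_N}{K}\ \le\ \min_\xi\ \sup_{u,v>0}\mathrm E_\Psi(\xi)\ \le\ \sup_{u,v>0}\mathrm E_\Psi(\xi^0)\ \le\ \frac{C_N}{K-C_N}.
$$

*Moreover, for fixed $N$, $u$ and $v$,*

$$
\lim_{K\to\infty}K\min_\xi\mathrm E_\Psi(\xi)=C_N,\qquad
\lim_{K\to\infty}K\Big(\min_\xi\mathrm E_{\Psi_0}(\xi)-v\Big)=2\Big(\frac{N+1}{N-1}\Big)^N-2 .
$$

*Proof.* We have $K\rho\to1$ and $\Delta\to1$ both for $u,v\to\infty$ and for $K\to\infty$. The lower bounds therefore follow from (11) and (12). For (12) we use $4/(\coth y-1)=2(e^{2y}-1)$.

For the upper bounds let $\mathbf L^0(\theta)$ be the matrix (5) with $\rho=1$, $1/v=0$ and durations $\theta\in[0,1]^N$. Consider the design obtained by rounding $K\theta$. Its matrix $\mathbf L$ dominates the matrix for $\rho=1/K$ and $1/v=0$, by monotonicity in $u$ and $v$. The rounding estimate in the proof of Theorem 2 then gives

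$$
\mathbf L\succeq K\,\mathbf L^0(\theta)-\mathbb I\qquad\text{for all }u,v>0. \tag{14}
$$

If $K\theta$ is given by (13), Lemma 1 yields $\lambda_{\min}(\mathbf L^0(\theta))=1/C_N$. This proves the statements on prediction.

For estimation choose $\theta$ as in Theorem 3 with $\rho=\Delta=1$. Then $\mathbf L^0(\theta)$ is positive definite and $N^{-1}\mathbf 1^\top\mathbf L^0(\theta)^{-1}\mathbf 1=4/(\coth y-1)$. By (14), $\mathbf L\succeq(K-O(1))\,\mathbf L^0(\theta)$, which completes the proof. ∎

The constants $C_N$ decrease in $N$, because $N\tanh(y/N)$ increases in $N$. We have

$$
C_2=16,\qquad C_3=9+3\sqrt3,\qquad \lim_{N\to\infty}C_N=4\cosh^2y_\infty=13.106\ldots,
$$

where $y_\infty\tanh y_\infty=1$. Thus the largest possible improvement on the value $\mathrm E_\Psi^{\rm par}$ in (6) is asymptotically a factor $K(v+4u)/C_N$.

For large $N$ and $K$, the design $\xi^0$ starts all treatments between about 15% and 85% of the trial period. Avoiding the ends matters, since $\mathrm E_\Psi>1/d_{s_i}$ for every $i$. The equally spaced durations $(2i-1)K/(2N)$ give $\liminf_{K\to\infty}K\,\mathrm E_\Psi\ge2N$, and a single untreated individual forces $\mathrm E_\Psi>v$.

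### 4.2 *E*-criterion: approximate designs for any number of treatments

Now $J$ and $K$ are arbitrary. An approximate design assigns weights $w_{js}\ge0$ with sum $1$ to the pairs of treatment $j$ and duration $s$. We put

$$
w_s=\sum_jw_{js},\qquad \omega_{js}=w_{js}+1\{s=0\}\Big(1-\sum_{s'}w_{js'}\Big).
$$

For an exact design, $\omega_{js}$ is the proportion of individuals with $s_{ji}=s$. Terms with zero weight are omitted from all sums.

**Lemma 2.** *An exact design satisfies (7) if and only if $d_s>\ell$ whenever $\omega_{js}>0$, and*

$$
\sum_{j,s}\omega_{js}\frac{(\beta_j+\chi_s)^2}{d_s-\ell}\le\frac{v}{1+\eta v}\sum_{j=1}^t\beta_j^2+\sum_{s=1}^K(\chi_s-\chi_{s-1})^2+u\chi_K^2 \tag{15}
$$

*for all real $\beta_1,\dots,\beta_t,\chi_1,\dots,\chi_K$, where $\chi_0=0$.*

For the proof see Appendix A.2. The condition of Lemma 2 involves only the weights. We use it in place of (7) to extend both *E*-criteria to approximate designs.

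As before, let $(\ell,\eta)=(\lambda,0)$ for prediction and $(\ell,\eta)=(0,\lambda)$ for estimation. If $t=1$, put $\bar\lambda=\infty$. If $t\ge2$, put $\bar\lambda=1/(tv)$ for prediction and $\bar\lambda=1/((t-1)v)$ for estimation. For $0\le\lambda<\bar\lambda$ define

$$
\kappa=\frac{tv}{1+\eta v}-\frac{(t-1)v}{1-\ell v}>0,\qquad r_s=\sqrt{\max(d_s-\ell,\,0)},
$$

where the second term of $\kappa$ is absent for $t=1$. Let $\mathbf Q$ be the symmetric positive definite matrix given by

$$
\phi^\top\mathbf Q\phi=\kappa\phi_0^2+\sum_{s=1}^K(\phi_s-\phi_{s-1})^2+u(\phi_K-\phi_0)^2 ,
$$

and let

$$
P(\lambda)=\min\{\phi^\top\mathbf Q\phi:\ \phi_s\ge r_s,\ s=0,\dots,K\}. \tag{16}
$$

The minimizer can be pictured as a taut string stretched over the half ellipse $s\mapsto r_s$.

**Theorem 5.** *Let $J\ge2$, $K\ge1$ and $u,v>0$. For each of the two E-criteria the equation $P(\lambda)=1$ has a unique solution $\lambda^*\in(0,\bar\lambda)$. Let $\mathbf Q$, $r$ and the minimizer $\phi$ in (16) be taken at $\lambda^*$.*

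*(a) The minimum over all approximate designs is $1/\lambda^*$ for prediction and $v+1/\lambda^*$ for estimation.*

*(b) Every optimal design has the duration weights $w_s^*=\phi_s(\mathbf Q\phi)_s$. The design $w_{js}=w_s^*/t$ is optimal.*

*(c) The support of $w^*$ consists of consecutive integers. Strictly between its end points,*

$$
w_s^*=r_s\,(2r_s-r_{s-1}-r_{s+1}).
$$

*In particular, no parallel design is optimal if $K\ge2$.*

For the proof see Appendix A.2.

Note that for $J\ge3$ every design has $\mathrm E_\Psi>(J-1)v$, since $\lambda^*<\bar\lambda$. The rate $1/K$ of Theorem 4 is therefore specific to one treatment. For $K=1$ and $J=2$, Theorem 5 reproduces the *E*-optimal weight of Prus (2020).

**Example 1.** Let $J=2$, $K=10$, $u=1$ and $v=2$. For prediction we obtain $\lambda^*\approx0.8395$ and the following optimal weights.

| Duration $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
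|---|---|---|---|---|---|---|---|---|
| $w_s^*$ | 0.183 | 0.123 | 0.101 | 0.093 | 0.093 | 0.101 | 0.123 | 0.183 |

The optimal value is $\mathrm E_\Psi\approx1.19$. The closed-form bound (11) for $N=100$ is about $1.17$, so it is already close at $K=10$.

The best parallel design has $\mathrm E_\Psi=6.4$ and efficiency $0.19$. The design that is optimal for estimating a constant effect (Girling and Hemming, 2016; Zhan et al., 2018) here gives weight $1/11$ to every duration. It has $\mathrm E_\Psi\approx2.40$ and efficiency $0.50$.

### 4.3 *A*- and *D*-criterion

We return to one treatment and exact designs. For these two criteria the durations should be concentrated near $c$. We define the window widths

$$
W_A=H\Big(\frac{144}{\Delta(N-1)}\Big)^{1/3},\qquad W_D=H\Big(\frac{24}{\Delta(N-1)}\Big)^{1/2}.
$$

**Theorem 6.** *Let $J=2$. Every design satisfies*

$$
H\,\mathrm A_\Psi(\xi)-(N-1)\ \ge\ \frac34\big(12\,\Delta\,(N-1)\big)^{1/3}, \tag{17}
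$$

$$
\mathrm D_\Psi(\xi)+N\ln H\ \ge\ \frac12\ln\Big(\frac{3e}{2}\,\Delta\,(N-1)\Big). \tag{18}
$$

*Let $u,v$ be fixed, let $N\to\infty$, and take as durations the nearest integers to $c+W(2i-1-N)/(2N)$.*

*(a) If $W=W_A$ and $K^3/N\to\infty$, the ratio of the two sides of (17) tends to $1$.*

*(b) If $W=W_D$ and $K^2/N\to\infty$, the difference of the two sides of (18) tends to $0$.*

The proof is given in Appendix A.3.

Note that parallel designs satisfy $\mathbf L\preceq d_K\mathbb I$ with $d_K<1/u+1/v$, whereas $H\sim K/4$. In the regimes of Theorem 6, staggering therefore reduces both $\mathrm A_\Psi$ and $\exp(\mathrm D_\Psi/N)$ by a factor of order $K$.

**Example 2.** We use the parameters of Example 1 with $N=100$.

| Criterion | Best parallel design | Staggered design | Lower bound |
|---|---|---|---|
| $\mathrm A_\Psi$ | $95.5$ | $33.6$ (durations 4, 5, 6, 7; 25 individuals each) | $33.0$ |
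| $\mathrm D_\Psi$ | $-28.2$ | $-114.4$ (durations 5, 6; 50 individuals each) | $-114.8$ |

These simple staggered designs leave little room for further improvement.

## 5 Discussion and Conclusions

We have measured how far optimal parallel groups can be improved while treatments remain irreversible and period effects remain arbitrary. For one treatment and fixed variances, the *E*-criterion for prediction can be reduced from at least $v+4u$ to $(C_N+o(1))/K$, and no further. For any number of treatments and $K\ge2$, the *E*-optimal approximate designs are not parallel.

The criteria lead to different schedules. For one treatment and sufficiently many periods, the designs constructed above spread the starting times over a fixed fraction of the trial for the *E*-criterion. The fraction has order $N^{-1/3}$ for the *A*-criterion and $N^{-1/2}$ for the *D*-criterion.

The bounds concern linear unbiased estimators and predictors with given variance parameters. They need not hold if treatments can be withdrawn or if period effects are known to be absent. The gains rely on model (1), in which a treatment acts immediately and its effect stays constant over time.

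Exact integer-valued optima for small $K$ are not determined here, nor are *A*- and *D*-optimal staggered designs for several treatments. Serial correlation and correlation between intercepts and treatment effects are further topics for research.

## A Appendix

### A.1 Proof of Theorem 1

The form (4) vanishes exactly when all $\mathbf z_i$ coincide. This means that $a_{ji}=a_j$ for all $i$ and that $\sum_ja_j\mathbf x_{s_{ji}}$ does not depend on $i$. A non-zero solution is precisely a change of $\Psi_0$ that can be offset by a change of the period effects. This proves the first statement.

Consider a mixed model $\mathbf Y=\mathbf X\beta+\mathbf Z\gamma+\varepsilon$ with $\mathbf X$ of full column rank, $\operatorname{Cov}(\varepsilon)=\mathbb I$, and $\gamma$ uncorrelated with $\varepsilon$ with non-singular covariance matrix. By Henderson (1975), the joint mean squared error matrix of $(\hat\beta,\hat\gamma)$ is the inverse of the matrix of the quadratic form

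$$
|\mathbf X\beta+\mathbf Z\gamma|^2+\gamma^\top\operatorname{Cov}(\gamma)^{-1}\gamma .
$$

We use coordinates $\tau$, $\mathbf a_0=(a_j)$, $\mu_i$ and $\mathbf a=(a_{ji})$ for the period effects, mean effects, intercepts and individual effects. The form becomes

$$
\sum_{i=1}^N\Big(\Big|\tau+\mu_i\mathbf 1_K+\sum_ja_{ji}\mathbf x_{s_{ji}}\Big|^2+\frac{\mu_i^2}{u}+\frac1v\sum_j(a_{ji}-a_j)^2\Big).
$$

By the Schur complement formula, the inverse mean squared error matrix of a subvector is obtained by minimizing over the other coordinates. Minimizing over the $\mu_i$ gives $\sum_i\|\mathbf z_i-(-\tau,\mathbf a_0)\|^2$. Minimizing next over $\tau$ gives

$$
\mathbf a^\top\mathbf L\mathbf a+\frac Nv\Big|\mathbf a_0-\frac1N\mathbf B^\top\mathbf a\Big|^2 .
$$

Hence $\hat\Psi-\Psi$ and $\hat\Psi_0-\Psi_0-N^{-1}\mathbf B^\top(\hat\Psi-\Psi)$ are uncorrelated, with covariance matrices $\mathbf L^{-1}$ and $(v/N)\,\mathbb I_t$. Both formulas follow.

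For a parallel design the minimizing $\tau$ is a multiple of $\mathbf 1_K$. Restricting $\tau$ to such vectors therefore changes nothing. ∎

### A.2 Proofs of Lemma 2 and Theorem 5

We use finite-dimensional forms of two standard tools from spectral theory, the Birman–Schwinger principle and the ground state representation.

*Proof of Lemma 2.* The diagonal of (7) forces $d_{s_{ji}}>\ell$. Replace $1/v$ by $1/v+\eta$ in (3), and mark the new inner product by the index $\eta$. The Gram matrix becomes $\mathbf G+\eta\mathbf B\mathbf B^\top$. Condition (7) then says that the Gram matrix of the vectors $\mathbf f_{j,s_{ji}}/\sqrt{N(d_{s_{ji}}-\ell)}$ has no eigenvalue above $1$. A linear map and its adjoint have the same norm, so this is equivalent to

$$
\sum_{j,s}\omega_{js}\frac{\langle\mathbf p,\mathbf f_{js}\rangle_\eta^2}{d_s-\ell}\le\|\mathbf p\|_\eta^2\qquad\text{for all }\mathbf p=(\mathbf x,\mathbf a)\in\mathbb R^K\times\mathbb R^t.
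$$

Substitute $\zeta=(\mathbb I_K-\rho\mathbf 1\mathbf 1^\top)\mathbf x$, $\chi_s=\mathbf x_s^\top\zeta$ and $\beta_j=(1/v+\eta)a_j$. This substitution is bijective and gives $\langle\mathbf p,\mathbf f_{js}\rangle_\eta=\beta_j+\chi_s$. Since $(\mathbb I_K-\rho\mathbf 1\mathbf 1^\top)^{-1}=\mathbb I_K+u\mathbf 1\mathbf 1^\top$, the squared norm $\|\mathbf p\|_\eta^2$ is the right side of (15). ∎

*Proof of Theorem 5.*

**Reduction.** We have $\sum_j\omega_{js}=w_s+(t-1)1\{s=0\}$. Taking $\beta_j=\psi_0$ and $\chi_s=\psi_s-\psi_0$ in (15) therefore gives

$$
\sum_sw_s\frac{\psi_s^2}{r_s^2}\le\psi^\top\mathbf Q\psi\qquad\text{for all }\psi\in\mathbb R^{K+1}, \tag{19}
$$

with $r_s>0$ on the support of $w$.

Conversely, suppose that $w_{js}=w_s/t$ and that (19) holds with $r_s>0$ on the support. Apply (19) to $\psi_s=\beta_j+\chi_s$ and average over $j$. This gives (15). For $t\ge2$ the remaining requirement $d_0>\ell$ follows from $\lambda<\bar\lambda$.

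**Existence of $\lambda^*$.** The function $P$ is continuous on $[0,\bar\lambda)$, because $r$ and the positive definite matrix $\mathbf Q$ are continuous in $\lambda$.

At $\lambda=0$ we have $\kappa\phi_0^2\ge vd_0=1$ for every feasible $\phi$. Equality $\phi^\top\mathbf Q\phi=1$ would require $\phi$ to be constant and equal to $r_0$. This is infeasible since $d_K>d_0$, so $P(0)>1$.

Constant vectors show that $P(\lambda)\le\kappa\max_sr_s^2$, which tends to $0$ as $\lambda\to\bar\lambda$. Hence a solution $\lambda^*$ exists. We fix one.

**Attainment.** The Karush–Kuhn–Tucker conditions for (16) are

$$
(\mathbf Q\phi)_s\ge0,\qquad(\mathbf Q\phi)_s(\phi_s-r_s)=0,\qquad s=0,\dots,K .
$$

The off-diagonal entries of $\mathbf Q$ are non-positive, and $Q_{s,s+1}<0$. If some $\phi_s$ were zero, the first condition would force its neighbors to vanish. Then $\phi=0$, contrary to $P(\lambda^*)=1$. So all $\phi_s$ are positive.

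It follows that the $w_s^*$ are non-negative with sum $1$, and that $r_s=\phi_s>0$ on their support. For every $\psi$, expanding the squares gives

$$
\psi^\top\mathbf Q\psi-\sum_sw_s^*\frac{\psi_s^2}{\phi_s^2}
=\sum_{s<s'}(-Q_{ss'})\,\phi_s\phi_{s'}\Big(\frac{\psi_s}{\phi_s}-\frac{\psi_{s'}}{\phi_{s'}}\Big)^2\ge0 .
$$

Thus $w^*$ satisfies (19), and the design $w_{js}=w_s^*/t$ satisfies the condition of Lemma 2 at $\lambda^*$.

**Optimality and uniqueness.** Let any design satisfy this condition at $\lambda^*$. Inserting $\psi=\phi$ into (19) gives

$$
1\le\sum_sw_s\frac{\phi_s^2}{r_s^2}\le\phi^\top\mathbf Q\phi=1 . \tag{20}
$$

So $\phi_s=r_s$ on the support of $w$, and $\phi$ is a null vector of the non-negative definite matrix $\mathbf Q-\operatorname{diag}(w_s/r_s^2)$. Hence $w_s=\phi_s(\mathbf Q\phi)_s$ for all $s$.

Suppose that a design satisfies the condition for some $\lambda>\lambda^*$. The condition weakens as $\lambda$ decreases. So (20) holds, and we may assume $\lambda<\bar\lambda$. We keep $\psi=\phi$ and pass from $\lambda^*$ to $\lambda$ in (19).

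- For prediction, the left side strictly increases and the right side does not increase.
- For estimation, the left side is unchanged and the right side strictly decreases, since $\phi_0>0$.

In both cases (19) fails, which is a contradiction. This proves (a) and (b). Since (a) holds for every solution $\lambda^*$, the solution is unique.

**Support.** For $0<s<K$ we have $(\mathbf Q\phi)_s=2\phi_s-\phi_{s-1}-\phi_{s+1}$. Suppose that two successive support points differ by at least $2$. Then $\phi$ is affine between them and agrees with $r$ at both. But $r$ is strictly concave on this interval, so $\phi<r$ in its interior, contrary to (16). Thus the support consists of consecutive integers. The formula in (c) follows from $\phi=r$ on the support. ∎

### A.3 Proof of Theorem 6

**Lower bounds.** We may assume that $\mathbf L$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$ and that $s_1\le\dots\le s_N$. Define $V>0$ by $V^2/12=N^{-1}\sum_i(s_i-\bar s)^2$. By (2) and (5),

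$$
\lambda_1\le\gamma:=\frac1N\mathbf 1^\top\mathbf L\mathbf 1=\frac1{2N^2}\sum_{i,i'}|s_i-s_{i'}|-\frac{\rho V^2}{12}\le\frac V6 . \tag{21}
$$

The last step is the classical bound for Gini's mean difference. It follows by applying the Cauchy–Schwarz inequality to $\frac12\sum_{i,i'}|s_i-s_{i'}|=\sum_i(2i-1-N)(s_i-\bar s)$, using $\sum_i(2i-1-N)^2\le N^3/3$.

Since $\operatorname{tr}\mathbf L=(1-1/N)\sum_id_{s_i}$, we also have

$$
\sum_{k=2}^N(H-\lambda_k)=\frac{N-1}{N}\,\rho\sum_i(s_i-c)^2+\lambda_1\ge(N-1)\frac{\rho V^2}{12}. \tag{22}
$$

Let $h(\lambda)=1/\lambda$ or $h(\lambda)=-\ln\lambda$. Both functions are decreasing and convex, so $h(\lambda)\ge h(H)+|h'(H)|(H-\lambda)$. With (21) and (22) this gives

$$
\sum_{k=1}^Nh(\lambda_k)-(N-1)h(H)\ \ge\ h\Big(\frac V6\Big)+(N-1)\,|h'(H)|\,\frac{\rho V^2}{12}. \tag{23}
$$

The right side is minimal at $V=W_A$ and $V=W_D$, respectively. Substituting these values and $\rho=\Delta/(4H)$ yields (17) and (18).

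**Attainment.** In both regimes $H\sim K/4$, $c\sim K/2$ and $\rho\sim1/K$. Moreover $W\to\infty$, $W/K\to0$ and $NW/K\to\infty$. The proposed durations therefore lie in $\{0,\dots,K\}$ for large $N$, and

$$
\gamma\sim\frac W6,\qquad\frac1N\sum_i(s_i-c)^2\sim\frac{W^2}{12}.
$$

All values $g(s_i,s_{i'})$ are $H+O(W)$, uniformly in $i$ and $i'$. Hence $\mathbf L$ differs from $H(\mathbb I-N^{-1}\mathbf 1\mathbf 1^\top)$ by a matrix of spectral norm $\delta=O(W)$. Together with $\mathbf L\preceq H\,\mathbb I$, this gives $H-\delta\le\lambda_k\le H$ for $k\ge2$.

Let $\mathbf a$ be a unit vector whose component orthogonal to $\mathbf 1$ has length $x$. For large $N$,

$$
\mathbf a^\top\mathbf L\mathbf a\ge\gamma(1-x^2)-2\delta x+(H-\delta)x^2\ge\gamma-\frac{\delta^2}{H-\delta-\gamma}=\gamma-o(W).
$$

Thus $\lambda_1\sim W/6$. The sum in (22) has non-negative terms and is asymptotic to $(N-1)\rho W^2/12$. By the mean value theorem,

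$$
\sum_{k=2}^N\big(h(\lambda_k)-h(H)\big)\sim(N-1)\,|h'(H)|\,\frac{\rho W^2}{12}.
$$

For the *A*-criterion, both terms on the right side of (23) at $V=W_A$ are therefore matched up to a factor $1+o(1)$. For the *D*-criterion, the right side of the last display equals $1/2$, and $h(\lambda_1)=h(W_D/6)+o(1)$. This proves (a) and (b). ∎
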